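\documentclass[authoryear,3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Hc}{\mathbb{H}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\Mc}{\mathbb{M}}
\newcommand{\qedblack}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Soft regression trees: a short proof of the universal approximation property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regression trees make predictions through a sequence of simple tests on the input
features. Consolo, Amaldi and Manno introduced soft regression trees (SRTs) with single
leaf node predictions and stated that they uniformly approximate every continuous
function on every compact subset of $\R^p$. Earlier arguments for results of this kind
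use the Stone--Weierstrass theorem, or uniform continuity and a partition into cells of
small diameter. In this work, we give a proof that needs only the definitions of
continuity and compactness. It is a short induction on the number of balls in a cover:
given two balls, one affine test makes one of them redundant. A one-line identity then
extends the result to the original prediction formula, which follows both branches at a
tie. The proof applies unchanged in any real inner product space.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Decision trees are a standard tool for regression because each prediction can be traced
back to a list of explicit tests. In a multivariate tree, every branch node evaluates an
affine function of the input vector. A hard split selects a branch according to the sign
of this function, while a soft split turns its value into two branch probabilities.

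In \citet{consolo2025}, the authors propose soft regression trees (SRTs) that are trained
using these probabilities and that predict by following the more probable branch at each
node. Their Theorem~1 is a universal approximation property: on any compact set, every
continuous function is a uniform limit of SRTs, even if the leaf nodes only output
constants.

In this work, we give a simpler proof of that theorem. Cover the domain with finitely many
balls, on each of which the target function is nearly constant, and pick two of them. There
is a half-space inside which the first ball contains the second, and outside which the
second contains the first. After one split, therefore, one ball can be discarded on each
side. When a single ball is left, the tree outputs the corresponding constant.

Section~\ref{sec:previous} reviews earlier proofs and the origin of the ideas we use.
Section~\ref{sec:srt} recalls the model and states the theorem.
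Section~\ref{sec:comparison} compares the arguments, and Section~\ref{sec:conclusions}
closes with some remarks. The complete proof is in \ref{app:proof}.

\section{Previous work}\label{sec:previous}

In \citet{consolo2025},\footnote{All our comments on that paper refer to its arXiv
version.} the authors follow the approach of \citet{cotter1990} for neural networks. They
check five algebraic conditions, obtaining sums and products by stacking trees, and then
invoke the Stone--Weierstrass theorem.

The simplest earlier argument we know for trees is the classical approximation by step
functions. One uses uniform continuity to fix a scale, builds a tree whose cells have
diameter below that scale, for instance by repeatedly bisecting a bounding cube, and
samples the target in each cell. In \citet[Theorem~3]{li2025}, uniform continuity and
shrinking cells are used in this way for Learning Hyperplane Trees. In
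\citet{li2026a,li2026b}, a partition into cells of diameter at most $\delta$ is combined
with Taylor's theorem to obtain an $O(\delta^2)$ error for twice continuously
differentiable targets and linear leaf nodes.

The geometry we use is also classical. The \emph{power} of a point $\x$ with respect to a
ball of center $\z$ and radius $r$ is $\|\x-\z\|^2-r^2$. Two powers differ by an affine
function, which defines the radical hyperplane of the two balls. This is the basis of power
diagrams \citep{aurenhammer1987} and of their use in decomposing unions of balls
\citep{imai1985,edelsbrunner1995}. Our tree locates $\x$ in a power diagram by the usual
method of finding a minimum through pairwise comparisons, and our treatment of ties is an
instance of inclusion--exclusion. We claim no novelty for these tools, only for their use
in proving the theorem.

\section{Soft regression trees with single leaf node predictions}\label{sec:srt}

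We first recall the model and then state the approximation result.

\subsection{The model and its recursive description}\label{subsec:model}

An SRT of depth $D$ is a complete binary tree with a set $\tau_L$ of $2^D$ leaf nodes. Each
branch node $s$ carries an arbitrary affine function
$\ell_s(\x)=\omega_{0s}+\frac1p\sum_{j=1}^p\omega_{js}x_j$ on $\R^p$. Its left branch has
probability $F(\ell_s(\x))$, where $F(a)=1/(1+e^{-\mu a})$ and $\mu>0$.

Let $A_L(t)$ and $A_R(t)$ be the sets of nodes at which the path from the root to a leaf
node $t$ turns left and, respectively, right. We write $[P]$ for $1$ if the statement $P$
is true and for $0$ otherwise. With constant outputs $\beta_{0t}\in\R$ at the leaf nodes,
the prediction formula of \citet{consolo2025} is
\begin{equation}\label{eq:prediction}
\sum_{t\in\tau_L}\pi_t(\x)\,\beta_{0t},
\qquad
\pi_t(\x)=\prod_{s\in A_L(t)}\bigl[F(\ell_s(\x))\ge\tfrac12\bigr]
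\prod_{s\in A_R(t)}\bigl[1-F(\ell_s(\x))\ge\tfrac12\bigr].
\end{equation}
Let $\Hc_D$ be the class of these functions, with $\Hc_0$ the constants, and let
$\Hc=\bigcup_{D\ge1}\Hc_D$. Allowing affine outputs at the leaf nodes gives a larger class
$\Mc\supset\Hc$.

The two kinds of factor in \eqref{eq:prediction} are $[\ell_s(\x)\ge0]$ and
$[\ell_s(\x)\le0]$. Grouping the leaf nodes of the two subtrees of the root, we obtain
\begin{equation}\label{eq:H}
\Hc_{D+1}=\bigl\{\,[\ell\ge0]\,f_1+[\ell\le0]\,f_2 \;:\;
f_1,f_2\in\Hc_D,\ \ell \text{ affine}\,\bigr\}.
\end{equation}
Notice that at a tie, that is, when $\ell(\x)=0$, this formula adds the outputs of both
subtrees. The verbal description in \citet{consolo2025} instead routes every input vector
along a single path. If ties go left, that reading gives the classes $\Sc_0=\Hc_0$ and
\begin{equation}\label{eq:S}
\Sc_{D+1}=\bigl\{\,[\ell\ge0]\,f_1+[\ell<0]\,f_2 \;:\;
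f_1,f_2\in\Sc_D,\ \ell \text{ affine}\,\bigr\}.
\end{equation}
If ties go right, the classes are the same: change the sign of $\ell$ and exchange the
subtrees.

\subsection{Universal approximation property}\label{subsec:theorem}

In \ref{app:proof} we prove Theorem~1 of \citet{consolo2025} under both readings of the
model.

\begin{theorem}\label{th:main}
Let $\X\subset\R^p$ be compact, let $g:\X\to\R$ be continuous and let $\varepsilon>0$. Then
there are a depth $D\ge2$ and a function $f\in\Sc_D\cap\Hc_{2D}$ such that
\[
\sup_{\x\in\X}|f(\x)-g(\x)|<\varepsilon .
\]
In particular, every continuous function on $\X$ is a uniform limit of functions in $\Hc$,
and hence of functions in $\Mc$.
\end{theorem}

\section{Comparison with the Stone--Weierstrass and partition approaches}
\label{sec:comparison}

Concerning the Stone--Weierstrass approach, our proof needs neither that theorem nor closure
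under sums and products. This also removes a gap. The Stone--Weierstrass theorem, as quoted
in \citet{consolo2025}, applies to classes of continuous functions, whereas $\Hc$ contains
discontinuous ones. The five algebraic conditions alone are not sufficient. For example, the
functions on $[0,1]$ that are constant outside a finite set form an algebra that contains
$1$ and separates points, yet each of them is at uniform distance at least $1/2$ from
$g(x)=x$.

Concerning the partition approach, our proof omits the theorem on uniform continuity, the
construction of a fine partition, the estimate of its diameters and the choice of sample
points in the cells that meet $\X$. The usual covering proof of uniform continuity begins by
choosing finitely many balls on which $g$ is nearly constant. We build the tree directly from
those balls, whatever their radii. The price is depth: $n$ balls give a single-path tree of
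depth $n-1$, while bisection gives a depth logarithmic in the number of cells. The theorem
of \citet{consolo2025} asserts no bound on the depth.

Finally, the partition approach by itself covers only the reading \eqref{eq:S}. If
$\X=[-1,1]$ and $g=1$, a tree that splits at $0$ and samples $g$ in each cell has value at
least $2$ at the origin under \eqref{eq:prediction}, however fine the cells are. Nor can
ties be avoided by moving the hyperplanes. Suppose that $\X$ is connected and that exactly
one $\pi_t$ is nonzero at each of its points. Then the closed sets
$\{\x\in\X:\pi_t(\x)=1\}$ form a finite partition of $\X$, so only one is nonempty and
\eqref{eq:prediction} is constant on $\X$. Any proof for the formula \eqref{eq:prediction}
must therefore allow for ties. This is the only purpose of Claim~\ref{cl:ties} below.

\section{Concluding remarks}\label{sec:conclusions}

We derived the universal approximation property of SRTs by discarding one ball of a finite
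cover at each split. Coordinates and dimension play no role in the argument. Thus
Theorem~\ref{th:main} holds, with the same proof, on any compact subset of a real inner
product space, with splits $\ell(\x)=\omega_0+\langle\mathbf{w},\x\rangle$. In particular it
holds for inputs in $L^2$, which is relevant to the extension to functional data suggested
in \citet{consolo2025}.

\appendix

\section{Proof of the universal approximation property}\label{app:proof}

\noindent\textbf{Proof of Theorem~\ref{th:main}.}
Call an open ball $B$ \emph{good} if there is a constant $c$ such that
$|g-c|\le\varepsilon/2$ on $\X\cap B$. By continuity, every point of $\X$ is the center of
a good ball. By compactness, finitely many good balls cover $\X$. Repeating a ball if
necessary, we may assume that there are at least three. Applied to this cover, the next
claim gives the required $f\in\Sc_D$ with $D\ge2$.

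\begin{claim}\label{cl:balls}
For any good balls $B_1,\dots,B_n$, there is $f\in\Sc_{n-1}$ such that
$|f-g|\le\varepsilon/2$ on $\X\cap(B_1\cup\dots\cup B_n)$.
\end{claim}

\noindent For $n=1$ this is the definition of a good ball. For $n\ge2$, induction provides
$f_1\in\Sc_{n-2}$ for $B_1,\dots,B_{n-1}$ and $f_2\in\Sc_{n-2}$ for $B_2,\dots,B_n$. Write
$B_i=\{q_i<0\}$, where $q_i(\x)=\|\x-\z_i\|^2-r_i^2$. The function $\ell=q_n-q_1$ is affine
because the terms $\|\x\|^2$ cancel. Hence, by \eqref{eq:S},
\[
f=[\ell\ge0]\,f_1+[\ell<0]\,f_2\in\Sc_{n-1}.
\]
Let $\x\in\X\cap(B_1\cup\dots\cup B_n)$. If $q_1(\x)\le q_n(\x)$, then $\x\in B_n$ implies
$\x\in B_1$, so $\x\in B_1\cup\dots\cup B_{n-1}$ and $f(\x)=f_1(\x)$ is within
$\varepsilon/2$ of $g(\x)$. Otherwise $\x\in B_1$ implies $\x\in B_n$, so
$\x\in B_2\cup\dots\cup B_n$ and $f(\x)=f_2(\x)$ is within $\varepsilon/2$ of $g(\x)$.

\medskip
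This proves the theorem for single-path trees. It remains to express $f$ by the formula
\eqref{eq:prediction}.

\begin{claim}\label{cl:ties}
$\Sc_D\subseteq\Hc_{2D}$ for every $D\ge0$.
\end{claim}

\noindent The case $D=0$ holds by definition. Assume the claim for $D$, and take
$f_1,f_2\in\Sc_D\subseteq\Hc_{2D}$ and an affine function $\ell$. Scaling the leaf outputs
shows that $0$ and $-f_2$ also belong to $\Hc_{2D}$. Put $u=[\ell\ge0]$ and $v=[\ell\le0]$.
Since $u^2=u$ and $v^2-uv=[\ell<0]$, we have
\[
[\ell\ge0]\,f_1+[\ell<0]\,f_2
\;=\;u\,\bigl(u\,f_1+v\cdot0\bigr)+v\,\bigl(u\,(-f_2)+v\,f_2\bigr).
\]
The right-hand side belongs to $\Hc_{2D+2}$ by two applications of \eqref{eq:H}. This proves
the claim and completes the proof of Theorem~\ref{th:main}. \qedblack

\end{document}
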